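# Enforcing Demographic Coherence with Differential Privacy: Sharp Thresholds and Optimal Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic coherence, introduced by Bun, Carmosino, Jain, Kaptchuk and Sivakumar, asks that any predictor built from a data release treat participants and non-participants alike within every large subgroup. Their main theorem derives this property from differential privacy. For $n$ records and Wasserstein tolerance $\alpha$, it covers only subgroups of size $\Omega(\varepsilon^2n/\alpha^2)$.

We determine the optimal conversion. Differential privacy guarantees coherence with small failure probability only if $\alpha>2\tanh(\varepsilon/4)$. For every such $\alpha$ we give conditions on the subgroup size and on $\delta$ that do not involve $n$, and we prove both optimal up to absolute constants. For pure privacy and $\alpha\le1.8$ we also find the exact leading constant. Finally, we compute the exact limiting failure probability for large collections of overlapping subgroups, which has a second threshold at $\alpha=2\tanh(\varepsilon/2)$.

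## 1 Introduction

A curator who uses differential privacy (DP) [7] must choose $\varepsilon$ and $\delta$. Bun et al. [1] propose tying this choice to a concrete harm. Split a dataset of $n$ records into random halves, release a report on one half, and let an arbitrary learner turn the report into a predictor with values in $[-1,1]$. The curator *enforces $(\alpha,\beta)$-coherence* if, with probability at least $1-\beta$, the predictions on the two halves are within Wasserstein distance $\alpha$. This must hold simultaneously in each of $K$ designated subgroups that has at least $\gamma$ members.

The main result of [1] (Theorems 8 and 9 there) is that $\varepsilon$-DP curators enforce coherence with
$$\gamma=O\!\left(\frac{\varepsilon^2n+\ln(16K/\beta)+\ln(6/\alpha)}{\alpha^2}\right).$$
The same holds under $(\varepsilon,\delta)$-DP if $\varepsilon\le1/2$ and $\delta\le\varepsilon^2\beta^2/(120nK)^2$.

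**How much of this cost is necessary?** With its explicit constants, that theorem requires $\varepsilon\le0.35\,\alpha\sqrt{\gamma/n}$. Protecting a community of fixed size therefore forces $\varepsilon$ and $\delta$ to zero as the rest of the dataset grows. Bun et al. observe that the resulting $\varepsilon$ may be impractically small, and they expect part of the loss to be unavoidable in a black-box conversion. We identify how much is unavoidable.

### 1.1 Our Contributions

– **A sharp threshold.** Coherence follows from $\varepsilon$-DP, for sufficiently large subgroups, exactly when $\alpha>2\tanh(\varepsilon/4)$. This holds for every $\varepsilon\ge0$.

– **Optimal parameters that do not depend on the dataset size.** Our conditions on $\gamma$ and $\delta$ (Section 5) have matching lower bounds (Section 6). In the survey example of [1], they allow $\varepsilon$ to be about 30 to 40 times larger.

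– **An exact law for overlapping subgroups.** For large collections, the condition on $\delta$ can be made independent of $K$. We find the exact limiting failure probability in this regime (Section 7).

## 2 Overview of Technical Results

Throughout the paper, $\tau=\tanh(\varepsilon/4)$.

**The optimal conversion.**

**Theorem 1** (Informal version of Corollary 4 and Theorem 5). *Among guarantees that hold for all $n$, the following conditions are necessary and sufficient for $(\varepsilon,\delta)$-DP to imply $(\alpha,\beta)$-coherence:*
$$\alpha>2\tau,\qquad \gamma\gtrsim\frac{(1-\tau^2)\ln(K/\beta)}{(\alpha-2\tau)^2},\qquad \delta\lesssim\frac{\beta(\alpha-2\tau)}{(1-\tau)K}.$$
*The hidden constants are absolute.*

The proof in [1] bounds the information released about the entire split, and charges all of it to each subgroup. We instead exchange one participant with one non-participant from the same subgroup.

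Suppose that fractions $u$ of the participants and $v$ of the non-participants receive predictions below some cutoff. A random exchange decreases $u-v$ with probability $u(1-v)$ and increases it with probability $(1-u)v$. Pure DP keeps these probabilities within a factor $e^\varepsilon$ on average. The largest value of $u-v$ compatible with that ratio is $\tau$. To obtain a tail bound, we weight each exchange by a suitable function of $u-v$.

**Overlapping subgroups.** The factor $1/K$ in the condition on $\delta$ is needed for disjoint subgroups. However, at most $n/\gamma$ subgroups can be disjoint.

**Theorem 2** (Informal version of Theorem 7). *For large collections of subgroups, each containing at least a fraction $p$ of the data, the worst-case failure probability tends to $\min\{1,\delta/H\}$, where*
$$H=p^2\,\frac{\big((2+\alpha)^2-e^\varepsilon(2-\alpha)^2\big)_+}{16}+p(1-p)\,\frac{\big((2+\alpha)-e^\varepsilon(2-\alpha)\big)_+}{2}.$$

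Here we exchange two records chosen from the whole dataset. The two terms correspond to exchanges with both records, or exactly one record, in the affected subgroup. The second term vanishes for $\alpha\le2\tanh(\varepsilon/2)$. So the tolerable $\delta$ has order $\beta p^2$ up to that point and order $\beta p$ beyond it.

## 3 Related Work

**Max-information.** The conversion in [1] is the only one we know of for demographic coherence. It builds on the max-information bounds of Dwork et al. [6] and Rogers et al. [14]. Lampert et al. [12] recently sharpened such bounds. Their order $\varepsilon^2n$ cannot be improved in general, so they do not remove the dependence on $n$.

**Generalization and auditing.** For independent samples, Bassily et al. [2] and Jung et al. [10] prove generalization bounds directly from DP. The closest result to ours is due to Steinke, Nasr and Jagielski [15]. For independent inclusion bits and pure DP, they show that the number of correct membership guesses is dominated by a binomial with success probability $e^\varepsilon/(1+e^\varepsilon)$. They also treat $\delta>0$. Izzo et al. [9] obtain the corresponding bound for one record under a random split.

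Pairing up the records brings a balanced split within reach of these tools. Once the pairing is fixed, however, randomized response on the pairs achieves distance $2\tanh(\varepsilon/2)$, so that reduction cannot certify a smaller $\alpha$. To reach $2\tanh(\varepsilon/4)$ we use privacy under all exchanges.

**Techniques.** The exchange argument is an instance of Stein's method of exchangeable pairs, which Chatterjee [3] developed for concentration inequalities. The number $\tau$ is Yule's coefficient of colligation [16] for odds ratio $e^\varepsilon$. The weights in Section 7 follow the monitor argument of [2], which uses the exponential mechanism [13]. Our privacy calculation for two randomized responses is a special case of one in [11].

## 4 Formal Definitions

### 4.1 The Coherence Experiment

We use the definitions of [1]. Let $n$ be even, $\varepsilon\ge0$, $\delta\in[0,1]$, $\alpha\in(0,2)$ and $\beta\in(0,1)$. We always write $a=\alpha/2$.

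A curator $\mathcal A:\mathcal X^{n/2}\to\mathcal Y$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(Z)\in E]\le e^\varepsilon\Pr[\mathcal A(Z')\in E]+\delta$ for all events $E$ and all inputs $Z,Z'$ differing in one entry. As in [1], curators are *order-invariant*: permuting the input does not change the output distribution. Shuffling the input first achieves this at no privacy cost.

Fix $X=(x_1,\dots,x_n)$. Draw a uniform set $I\subset[n]$ of size $n/2$, and put $S_i=1$ for $i\in I$ and $S_i=-1$ otherwise. A learner maps $\mathcal A((x_i)_{i\in I})$ to a predictor, which sees each record through a fixed set of features called the *lens*. Let $h_i\in[-1,1]$ be the prediction on $x_i$, and let $\mu_I$ be the law of $h=(h_1,\dots,h_n)$ given $I$.

We identify a subgroup with its set of indices $C\subseteq[n]$. Let $W_C$ be the Wasserstein-1 distance between the empirical distributions of $(h_i)_{i\in C\cap I}$ and $(h_i)_{i\in C\setminus I}$. Let $u_\theta$ and $v_\theta$ be their distribution functions at $\theta$, and let $D_\theta=u_\theta-v_\theta$. For $\theta$ uniform on $[-1,1]$,
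$$W_C=2\,\mathbb E_\theta|D_\theta|.\tag{1}$$

We say that $C$ *fails* if $W_C>\alpha$. If one half of $C$ is empty, $W_C$ is undefined. Our upper bounds count this as failure and our lower bounds do not, so all results hold under either convention.

**Definition 1.** Let $F_n=F_n(\varepsilon,\delta,\alpha,K,\gamma)$ be the supremum of the probability that some $C\in\mathcal C$ with $|C|\ge\gamma$ fails. The supremum ranges over universes, datasets, order-invariant $(\varepsilon,\delta)$-DP curators, learners, lenses, and collections $\mathcal C$ of at most $K$ subgroups.

Thus $F_n\le\beta$ says that every such curator enforces $(\alpha,\beta)$-Wasserstein-coherence with size constraint $\gamma$, for every lens and every such collection.

### 4.2 Preliminaries

Define
$$\psi_\varepsilon(z)=\frac{(1+z)^2-e^\varepsilon(1-z)^2}{4},\qquad \phi_\varepsilon(z)=\frac{(1+z)-e^\varepsilon(1-z)}2.$$
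We omit the subscript when it is $\varepsilon$. Since $e^{\varepsilon/2}=(1+\tau)/(1-\tau)$,
$$\psi(z)=z-(e^\varepsilon-1)\frac{(1-z)^2}4=\frac{(z-\tau)(1-\tau z)}{(1-\tau)^2}.\tag{2}$$
On $[-1,1]$, the function $\psi$ is concave with slope at least $1$, and $\psi(\tau)=0$, $\psi(1)=1$. The function $\phi$ is increasing and is positive exactly when $z>\tanh(\varepsilon/2)$. Also $\psi(z)-\phi(z)=(e^\varepsilon-1)(1-z^2)/4\ge0$.

Put $R(z)=0$ for $z\le\tau$. For $\tau\le z<1$ put
$$R(z)=\frac{1+z}2\ln\frac{1+z}{1+\tau}+\frac{1-z}2\ln\frac{1-z}{1-\tau}.$$
The function $R$ is convex and nondecreasing. For $\tau\le z<1$,
$$e^{4R'(z)}=e^{-\varepsilon}\Big(\frac{1+z}{1-z}\Big)^2,\qquad \frac{(z-\tau)^2}{2(1-\tau^2)}\le R(z)\le\frac{(z-\tau)^2}{1-\tau^2}.\tag{3}$$
The lower bound follows from $R''(z)=1/(1-z^2)$, and the upper bound from $\ln x\le x-1$.

We use three published facts. A *sign* is a random variable with values in $\{-1,1\}$.

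**Fact 1** (Hoeffding [8], sampling without replacement). For fixed nonempty $C$, the variable $G=|C|^{-1/2}\sum_{i\in C}S_i$ satisfies $\mathbb Ee^{tG}\le e^{t^2/2}$ for all real $t$.

**Fact 2** (Doerr [5, Theorem 10]). If $\ln(4/3)/k\le p<1$, then $\Pr[\mathrm{Bin}(k,p)>kp]\ge1/4$. In particular, an average of i.i.d. signs with mean $c\in[0,1)$ exceeds $c$ with probability at least $1/4$.

**Fact 3** (Cramér; see [4]). For fixed $a\in(\tau,1)$, the average of $k$ i.i.d. signs with mean $\tau$ exceeds $a$ with probability $e^{-kR(a)+o(k)}$.

Our upper bounds use privacy only through the next lemma. For $i\in I$ and $j\notin I$, write $I^{ij}=(I\setminus\{i\})\cup\{j\}$.

**Lemma 1** (Exchange). *Let $(I,i,j)$ be a random triple with $|I|=n/2$, $i\in I$ and $j\notin I$, having the same law as $(I^{ij},j,i)$. Given the triple, let $h\sim\mu_I$. Then every measurable $g$ with values in $[0,1]$ satisfies*
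$$\mathbb E\,g(h,I,i,j)\le e^\varepsilon\,\mathbb E\,g(h,I^{ij},j,i)+\delta.$$

*Proof.* After reordering, the inputs indexed by $I$ and $I^{ij}$ differ in at most one entry. Apply DP and post-processing to the level sets of $g(\cdot,I,i,j)$ and integrate. This gives
$$\int g(h,I,i,j)\,d\mu_I\le e^\varepsilon\int g(h,I,i,j)\,d\mu_{I^{ij}}+\delta.$$
Average over the triple, and on the right substitute $(I^{ij},j,i)$ for $(I,i,j)$. ∎

## 5 Differentially Private Algorithms Enforce Coherence Above $2\tanh(\varepsilon/4)$

### 5.1 The Conversion

Our main upper bound is the following.

**Theorem 3.** *Let $\tau<b<a<1$ with $R(b)<1/2$. For all $n$, $K$ and $\gamma>0$,*
$$F_n\le K\Big(\Lambda e^{-\gamma R(b)}+\frac{1-b}{a-b}\,\delta\Big),\qquad\text{where}\quad \Lambda=\frac{(1+\tau)(a-\tau)}{a-b}\cdot\frac{e^{4R'(b)}}{\sqrt{1-2R(b)}}.$$

**Corollary 4** (DP enforces Wasserstein coherence). *Let $\alpha>2\tau$. Then $F_n\le\beta$ for every $n$, provided that*
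$$\gamma\ge\frac{32(1-\tau^2)\ln(52K/\beta)}{(\alpha-2\tau)^2}\qquad\text{and}\qquad\delta\le\frac{\beta(\alpha-2\tau)}{8(1-\tau)K}.$$

Both results follow from a lemma about one subgroup with a given number of participants.

**Lemma 2.** *Let $\tau<b<a<1$ and $|C|=m\ge1$. Condition on $|C\cap I|=k$, and put $l=m-k$ and $M=4kl/m$. Then*
$$\Pr[C\text{ fails}]\le\frac{(1+\tau)(a-\tau)}{a-b}\,e^{4R'(b)-MR(b)}+\frac{1-b}{a-b}\,\delta.$$

*Proof of Lemma 2.* If $kl=0$, the right side is at least $1$. Otherwise let $\Delta=1/k+1/l=4/M$. We write $u,v,D$ for $u_\theta,v_\theta,D_\theta$, and expectations include an independent uniform $\theta$. Given a function $w$, define
$$\Psi(z)=w(z)\frac{(1+z)^2}4-e^\varepsilon w(z+\Delta)\frac{(1-z)^2}4.$$
We need two claims.

**Claim 1.** *If $w:\mathbb R\to[0,1]$ is nondecreasing, then $\mathbb E[\Psi(D)+\Psi(-D)]\le\delta$.*

**Claim 2.** *Let $w_0=e^{-MR(b-\Delta)}$. There is a nondecreasing $w:\mathbb R\to[0,1]$ such that, for all $z\in[-1,1]$,*
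$$\Psi(z)+\Psi(-z)\ge(1-w_0)\frac{(|z|-b)_+}{1-b}-w_0\psi(b).$$

By (1), failure implies $\mathbb E_\theta(|D|-b)_+\ge a-b$. The claims and Markov's inequality therefore give
$$(1-w_0)\Pr[C\text{ fails}]\le\frac{1-b}{a-b}\big(\delta+w_0\psi(b)\big).$$
Since $b>\tau$, equation (2) gives $(1-b)\psi(b)\le(1+\tau)(b-\tau)$. Adding $w_0\Pr[C\text{ fails}]\le w_0$, we obtain
$$\Pr[C\text{ fails}]\le w_0\,\frac{(a-b)+(1+\tau)(b-\tau)}{a-b}+\frac{1-b}{a-b}\,\delta.$$
The first numerator is at most $(1+\tau)(a-\tau)$. Convexity gives $R(b-\Delta)\ge R(b)-\Delta R'(b)$, so $w_0\le e^{4R'(b)-MR(b)}$. This yields the lemma. It remains to prove the claims.

*Proof of Claim 1.* Choose $i\in C\cap I$ and $j\in C\setminus I$ uniformly and independently. The triple $(I,i,j)$ is uniform on a set that is closed under exchange, so Lemma 1 applies. Take
$$g(h,I,i,j)=\mathbb E_\theta\big[w(D)\,\mathbf 1\{h_i\le\theta<h_j\}+w(-D)\,\mathbf 1\{h_j\le\theta<h_i\}\big].$$
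The two events are disjoint, so $0\le g\le1$.

Given $h$, $I$ and $\theta$, the first event has probability $u(1-v)$, and on it the exchange turns $D$ into $D-\Delta$. The second has probability $(1-u)v$, and on it the exchange turns $D$ into $D+\Delta$. Lemma 1 thus reads
$$\mathbb E\big[w(D)u(1-v)+w(-D)(1-u)v\big]\le e^\varepsilon\,\mathbb E\big[w(D+\Delta)(1-u)v+w(-D+\Delta)u(1-v)\big]+\delta.\tag{4}$$

Let $y=(1-u)v$. Then $u(1-v)=D+y$, and $y\le(1-D)^2/4$ by the AM–GM inequality. Since $e^\varepsilon w(D+\Delta)\ge w(D)$,
$$w(D)u(1-v)-e^\varepsilon w(D+\Delta)(1-u)v=w(D)D-\big(e^\varepsilon w(D+\Delta)-w(D)\big)y\ \ge\ \Psi(D).$$
Interchanging $u$ and $v$ shows that the difference of the other two terms in (4) is at least $\Psi(-D)$. ∎

*Proof of Claim 2.* Define
$$\tilde w(z)=w_0\exp\big(M\,R(\min\{z,b\}-\Delta)\big),\qquad w=\tilde w-w_0.$$
Then $w$ is nondecreasing with values in $[0,1-w_0]$. There are three cases.

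– If $z\le\tau$, then $w(z)=w(z+\Delta)=0$, so $\Psi(z)=0$.

– If $\tau<z<b$, then
$$\ln\frac{\tilde w(z+\Delta)}{\tilde w(z)}\le M\big(R(z)-R(z-\Delta)\big)\le4R'(z).$$
By (3), this means $e^\varepsilon\tilde w(z+\Delta)(1-z)^2\le\tilde w(z)(1+z)^2$. Hence $\Psi(z)\ge-w_0\psi(z)\ge-w_0\psi(b)$.

– If $z\ge b$, then $\Psi(z)=(1-w_0)\psi(z)$. Concavity, together with $\psi(b)\ge0$ and $\psi(1)=1$, gives $\psi(z)\ge(z-b)/(1-b)$.

Since $\tau\ge0$, the first case also shows $\Psi(z)+\Psi(-z)=\Psi(|z|)$. This proves the claim and completes the proof of Lemma 2. ∎

*Proof of Theorem 3.* Fix $C$ with $m=|C|\ge\gamma$. With $G$ as in Fact 1, we have $M=m-(k-l)^2/m=m-G^2$. For an independent standard Gaussian $N$,
$$\mathbb Ee^{R(b)G^2}=\mathbb Ee^{\sqrt{2R(b)}\,GN}\le\mathbb Ee^{R(b)N^2}=(1-2R(b))^{-1/2}.$$
Average Lemma 2 over $k$, and take a union bound over the subgroups. ∎

*Proof of Corollary 4.* Take $b=(a+\tau)/2\le(1+\tau)/2$, so that $a-b=b-\tau=(\alpha-2\tau)/4$. By (3),
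$$\frac{(\alpha-2\tau)^2}{32(1-\tau^2)}\le R(b)\le\frac14,\qquad (1+\tau)e^{4R'(b)}\le\frac{(3+\tau)^2}{1+\tau}\le9.$$
Hence $\Lambda\le18\sqrt2<26$, and each of the two terms in Theorem 3 contributes at most $\beta/2$. ∎

### 5.2 Consequences for Setting DP Parameters

Section 8.3 of [1] considers the American Community Survey, with $n=5\cdot10^6$, $K=100$, $\gamma=250{,}000$, $\beta=e^{-30}$ and $\delta=0$.

For $0.1\le\alpha\le1.4$, apply Theorem 3 with $\tau=a-0.019$ and $b=a-0.001$. By (3), $\gamma R(b)\ge40.5$ and $\Lambda<38$. Therefore $F_n\le3800e^{-40.5}<e^{-30}$, and $\varepsilon=4\operatorname{artanh}(a-0.019)$ suffices.

| $\alpha$ | Sufficient $\varepsilon$ in [1] | Sufficient $\varepsilon$ by Theorem 3 | No conversion can reach (Theorem 5a) |
|---|---|---|---|
| 0.1 | 0.003 | 0.124 | 0.201 |
| 0.2 | 0.01 | 0.324 | 0.402 |
| 0.4 | 0.025 | 0.732 | 0.811 |
| 0.8 | 0.056 | 1.604 | 1.695 |
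| 1.4 | 0.1 | 3.323 | 3.470 |

## 6 Randomized Response Shows That the Conversion Is Optimal

Let $\gamma^*$ be the least integer $\gamma\ge2$ such that $F_n(\varepsilon,0,\alpha,K,\gamma)\le\beta$ for all $n$.

**Theorem 5.** *Let $\beta<1/32$, and let $\gamma\ge2$ be an integer.*

*(a) If $F_n\le\beta$ for some $n\ge\gamma$, then $\alpha>2\tau$.*

*(b) If $F_n\le\beta$ for some $n\ge K\gamma$, then*
$$\gamma\ge\frac{4(1-\tau^2)\ln\big(K/(768\beta)\big)}{(\alpha-2\tau)^2}\qquad\text{and}\qquad\delta\le\frac{64\,\beta(\alpha-2\tau)}{(1-\tau)K}.$$

*(c) Fix $\varepsilon$ and $\alpha$ with $2\tau<\alpha\le1.8$. As $K/\beta\to\infty$,*
$$\gamma^*=(1+o(1))\,\frac{\ln(K/\beta)}{R(\alpha/2)}.$$

Part (b) matches Corollary 4 up to absolute constants once $K/\beta\ge1000$.

All our lower bounds use one family of curators. Take $\mathcal X=[n]$, $X=(1,\dots,n)$ and the full lens. For an arbitrary input, let $S_x=1$ if $x$ occurs in it and $S_x=-1$ otherwise. Fix a list of sets $C_1,\dots,C_L\subseteq[n]$ and parameters $q\in[0,1]$, $c\in[0,1)$.

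With probability $1-q$, the curator $\mathcal A_{q,c}$ outputs $\bot$. Otherwise it picks $r\in[L]$ uniformly and outputs $r$ and $(\xi_xS_x)_{x\in C_r}$, where the $\xi_x$ are i.i.d. signs with mean $c$. The learner predicts the reported sign where there is one, and $0$ elsewhere.

Call $C$ *split* if both of its halves are nonempty. Wasserstein distance is at least the difference of the means. So a split set whose signs are all reported satisfies
$$W_C\ge\frac1{|C\cap I|}\sum_{x\in C\cap I}\xi_x+\frac1{|C\setminus I|}\sum_{x\in C\setminus I}\xi_x.\tag{5}$$
Let $E_C$ be the event that both averages in (5) exceed $a$. On this event, $C$ fails.

**Lemma 3.** *For $x\ne y$, let $N_2(x,y)$ count the sets in the list that contain both points, and let $N_1(x,y)$ count those that contain exactly one.*

*(i) The curator $\mathcal A_{q,c}$ is order-invariant. It is $(\varepsilon,\delta)$-DP if, for all $x\ne y$,*
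$$\frac qL\big(N_2(x,y)\,\psi(c)_++N_1(x,y)\,\phi(c)_+\big)\le\delta.$$

*(ii) A set with at least two elements is split with probability at least $1/2$. If all $|C_r|\ge2$, then under $\mathcal A_{q,a}$ some $C_r$ fails with probability at least $q/32$.*

*Proof.* (i) Order-invariance is clear. Replacing an entry $x$ by $y$ can change only $S_x$ and $S_y$. For the resulting output laws $P$ and $P'$, we must bound $\sum_o(P(o)-e^\varepsilon P'(o))_+$ by $\delta$.

The output $\bot$ contributes nothing. Conditional on $r$, the sum is $0$ if $C_r$ contains no changed coordinate, and $\phi(c)_+$ if it contains one. If it contains two, only the outcome where both reports agree with the first input can contribute, and the sum is $\psi(c)_+$. Now sum over $r$ and use $\phi\le\psi$.

(ii) Two fixed points lie in opposite halves with probability $n/(2(n-1))>1/2$. Given that the chosen set $C_r$ is split, Fact 2 gives $\Pr[E_{C_r}]\ge1/16$. ∎

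*Proof of Theorem 5.* Let $\mathcal B$ be the curator $\mathcal A_{1,\tau}$ for the list consisting of $[n]$ alone. It is $(\varepsilon,0)$-DP because $\psi(\tau)=0$.

**Part (a).** Run $\mathcal B$ and take $C=[n]$. Then (5) gives $W_C\ge\frac2n\sum_x\xi_x$. By Fact 2, $W_C>2\tau$ with probability at least $1/4>\beta$. Hence $\alpha>2\tau$.

**Part (b), the bound on $\gamma$.** Run $\mathcal B$ and take $K$ disjoint subgroups of size $\gamma$. Given $I$, the events $E_C$ for the split subgroups are independent. Suppose each has conditional probability at least $p_0$.

Let $T\le K$ be the number of split subgroups, so that $\mathbb ET\ge K/2$. Concavity gives $1-e^{-p_0T}\ge(T/K)(1-e^{-p_0K})$. Therefore
$$\beta\ge\mathbb E\big[1-e^{-p_0T}\big]\ge\tfrac12\big(1-e^{-p_0K}\big),\qquad\text{and so}\qquad Kp_0\le3\beta.\tag{6}$$

To find $p_0$, let $\Pr_c$ denote probability given $I$ when the signs have mean $c$. Put $\chi=(a-\tau)^2/(1-\tau^2)$. On $\gamma$ signs, the likelihood ratio of $\Pr_a$ to $\Pr_\tau$ has second moment $(1+\chi)^\gamma$ under $\Pr_\tau$. By Fact 2 and Cauchy–Schwarz,
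$$\tfrac1{256}\le\Pr\nolimits_a[E_C]^2\le e^{\gamma\chi}\Pr\nolimits_\tau[E_C].$$
Substituting $p_0=e^{-\gamma\chi}/256$ in (6) gives the stated bound.

**Part (b), the bound on $\delta$.** Use the same $K$ subgroups as the list, and set $q=\min\{1,K\delta/(2\psi(a))\}$. Here $N_1+N_2\le2$, so $\mathcal A_{q,a}$ is $(\varepsilon,\delta)$-DP. Lemma 3(ii) gives $q\le32\beta<1$, so $\delta\le64\beta\psi(a)/K$. Finally, (2) gives
$$\psi(a)\le\frac{(1+\tau)(a-\tau)}{1-\tau}\le\frac{\alpha-2\tau}{1-\tau}.$$

**Part (c).** The value $R(a)$ is largest when $\tau=0$ and $a=0.9$, where it is less than $0.495$. So Theorem 3 applies for every fixed $b\in(\tau,a)$, and gives $\gamma^*\le\ln(\Lambda K/\beta)/R(b)+2$. Letting $K/\beta\to\infty$ and then $b\uparrow a$ proves the upper bound.

For the lower bound, fix $\zeta>0$. By Fact 3 there is $c_\zeta>0$ such that, for every $k\ge1$, an average of $k$ signs with mean $\tau$ exceeds $a$ with probability at least $c_\zeta e^{-k(R(a)+\zeta)}$. Thus (6) holds for $\gamma=\gamma^*$ with $p_0=c_\zeta^2e^{-\gamma^*(R(a)+\zeta)}$. It follows that
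$$\gamma^*\ge\frac{\ln\big(c_\zeta^2K/(3\beta)\big)}{R(a)+\zeta}.$$
Let $K/\beta\to\infty$ and then $\zeta\downarrow0$. ∎

## 7 Overlapping Subgroups Have a Second Threshold

We now treat collections that may be too large to be disjoint. Define
$$H_\varepsilon(p,z)=p^2\,\psi_\varepsilon(z)_++2p(1-p)\,\phi_\varepsilon(z)_+.$$
Its derivative in $p$ is $2p(\psi_+-\phi_+)+2(1-p)\phi_+\ge0$. So $H_\varepsilon$ is nondecreasing in $p\in[0,1]$ and is at most $1$.

**Theorem 6.** *Let $0<\gamma\le n$ and $p=\gamma/n$. Let $\eta>0$ satisfy $a-3\eta>\tanh((\varepsilon+\eta)/4)$, and put $\omega=e^{\varepsilon+\eta}$. Then*
$$F_n\le\frac{\delta+9\omega K\exp\big(-\gamma\eta^2/(32\omega^2)\big)}{H_{\varepsilon+\eta}(p,\,a-3\eta)}.$$

**Theorem 7.** *Fix $\varepsilon$, $\delta$, $\alpha>2\tau$ and $p\in(0,1]$. Suppose that $\ln K_n=o(n)$, and that either $K_n/\ln n\to\infty$ or $p=1$. Then*
$$\lim_{n\to\infty}F_n(\varepsilon,\delta,\alpha,K_n,pn)=\min\Big\{1,\ \frac{\delta}{H_\varepsilon(p,\alpha/2)}\Big\}.$$

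*Proof of Theorem 6.* Discard the subgroups smaller than $\gamma$. Set
$$\kappa=\frac\eta{4\omega},\qquad b=a-\kappa-\eta,\qquad\lambda=\frac{\eta\gamma}8,\qquad e_0=e^{-\gamma\kappa^2/2}.$$
Also set $a'=a-3\eta$ and $H'=H_{\varepsilon+\eta}(p,a')$. Note that $0<H'\le1$ and $e^{-\lambda\eta}\le e_0$. In this proof only, $\psi$ and $\phi$ carry the subscript $\varepsilon+\eta$.

Let $s_C=|C|^{-1}\sum_{i\in C}S_i$, and let $B$ be the event that $|s_C|\le\kappa$ for all $C\in\mathcal C$. By Fact 1, $\Pr[B^c]\le2Ke_0$. On $B$ every subgroup is split, since $\kappa<1$.

**Tests and weights.** A *test* is a triple $t=(C,\sigma,\theta)\in\mathcal C\times\{\pm1\}\times[-1,1]$. Let $\nu$ be the product of counting measure on $(C,\sigma)$ and the uniform distribution on $\theta$. Its total mass is at most $2K$.

Given $h$, a test defines a vector $f\in\{-1,0,1\}^n$. For $i\in C$, let $f_i=\sigma$ if $h_i\le\theta$ and $f_i=-\sigma$ otherwise. For $i\notin C$, let $f_i=0$. Put $z_t=|C|^{-1}\sum_if_iS_i$. If $C$ is split, direct calculation gives
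$$\sigma z_t=D_\theta+s_C(u_\theta+v_\theta-1),\qquad\text{so}\qquad|z_t-\sigma D_\theta|\le|s_C|.\tag{7}$$

Define the weights
$$w_t=\frac{e^{\lambda(z_t-b)}}{1+\Phi},\qquad\text{where}\quad\Phi=\int e^{\lambda(z_t-b)}\,d\nu(t).$$
With $h$ fixed, an exchange changes each $z_t$ by at most $4/\gamma$. It therefore changes each $w_t$ by a factor of at most $e^{8\lambda/\gamma}=e^\eta$.

**Applying privacy.** Let $\mathcal E=\{(1,-1)\}$ if $\phi(a')\le0$, and $\mathcal E=\{(1,-1),(1,0),(0,-1)\}$ otherwise. Choose $i\in I$ and $j\notin I$ uniformly and independently, and put
$$J_t=\Pr_{i,j}[(f_i,f_j)\in\mathcal E]-\omega\Pr_{i,j}[(f_j,f_i)\in\mathcal E].$$
Always $J_t\ge-\omega$. Apply Lemma 1 to $g=\int w_t\mathbf 1\{(f_i,f_j)\in\mathcal E\}\,d\nu\in[0,1]$. Since the weights change by a factor of at most $e^\eta$, we get
$$\mathbb E\int w_tJ_t\,d\nu\le\delta.\tag{8}$$

Call a test *high* if $z_t\ge b-\eta$.

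**Claim 3.** *On $B$, every high test satisfies $J_t\ge H'$.*

We first finish the proof assuming the claim. The tests that are not high have total weight at most $2Ke^{-\lambda\eta}\le2Ke_0$.

Let $V$ be the event that some subgroup fails. On $V\cap B$, equations (1) and (7) show that the failing subgroup has $\mathbb E_\theta\max_\sigma z_t\ge a-\kappa=b+\eta$. Jensen's inequality then gives $\Phi\ge e^{\lambda\eta}$. So the total weight $\Phi/(1+\Phi)$ is at least $1-e_0$, and the high tests have weight at least $1-3Ke_0$.

Consequently, at every outcome,
$$\int w_tJ_t\,d\nu\ge H'\big(\mathbf 1_{V\cap B}-3Ke_0\big)-2\omega Ke_0-\omega\mathbf 1_{B^c}.$$
Taking expectations and using (8) gives $H'\Pr[V]\le\delta+(5H'+4\omega)Ke_0\le\delta+9\omega Ke_0$, as required.

*Proof of Claim 3.* Write $z=z_t$, $s=s_C$ and $d=|C|/n\ge p$. Let $P_x$ and $Q_x$ be the fractions of $I$ and of its complement on which $f=x$. Let $u$ and $v$ now denote the fractions of $C\cap I$ and $C\setminus I$ on which $f=1$. Then
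$$\begin{aligned}P_1&=d(1+s)u,&P_{-1}&=d(1+s)(1-u),&P_0&=1-d-ds,\\ Q_1&=d(1-s)v,&Q_{-1}&=d(1-s)(1-v),&Q_0&=1-d+ds.\end{aligned}$$
Counting the agreements and disagreements between $f$ and $S$ gives
$$P_1+Q_{-1}=d(1+z),\qquad P_{-1}+Q_1=d(1-z).$$

We have $z=(u-v)+s(u+v-1)$. The mean of $f$ over $C$ is $\bar f=(u+v-1)+s(u-v)\in[-1,1]$. Hence
$$P_1Q_{-1}-P_{-1}Q_1=d^2(1-s^2)(u-v)=d^2(z-s\bar f)\ge d^2(z-\kappa).$$
Also $P_{-1}Q_1\le d^2(1-z)^2/4$. By (2), the pair $(1,-1)$ therefore contributes to $J_t$ the amount
$$P_1Q_{-1}-\omega P_{-1}Q_1\ge d^2\big(\psi(z)-\kappa\big).$$
Both $P_0$ and $Q_0$ are within $d\kappa$ of $1-d$. So the other two pairs, when present, contribute
$$P_1Q_0+P_0Q_{-1}-\omega(P_0Q_1+P_{-1}Q_0)\ge2d(1-d)\phi(z)-2\omega d^2\kappa.$$

A high test has $z\ge a'+\eta-\kappa\ge a'+3\omega\kappa$. Since $\psi$ has slope at least $1$, we get $\psi(z)-3\omega\kappa\ge\psi(a')$. Also $\phi(z)\ge\phi(a')$. For either choice of $\mathcal E$, it follows that $J_t\ge H_{\varepsilon+\eta}(d,a')\ge H'$. This proves the claim and the theorem. ∎

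*Proof of Theorem 7.* For the upper bound, apply Theorem 6, let $n\to\infty$, and then let $\eta\downarrow0$.

For the lower bound we may assume $\delta>0$. Take any $q\in[0,1]$ with $qH_\varepsilon(p,a)<\delta$. By continuity, there is $c\in(a,1)$ with $qH_\varepsilon(p,c)<\delta$.

Draw $K_n$ independent uniform subsets of $[n]$ of size $\lceil pn\rceil$. By Hoeffding's inequality and a union bound over pairs, some outcome has every $N_1(x,y)/K_n$ and $N_2(x,y)/K_n$ at most $\sqrt{2\ln n/K_n}$ above its mean. For this list, uniformly in $x\ne y$,
$$N_2(x,y)/K_n\le p^2+o(1),\qquad N_1(x,y)/K_n\le2p(1-p)+o(1).$$
If $p=1$, these inequalities hold trivially for any $K_n$.

By Lemma 3(i), $\mathcal A_{q,c}$ is $(\varepsilon,\delta)$-DP for large $n$. By Fact 1, both halves of the chosen set have size at least $pn/4$ with probability $1-o(1)$. Since $c>a$, the law of large numbers and (5) show that the failure probability is at least $q-o(1)$. Take the supremum over admissible $q$. ∎

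The second threshold also appears at finite $n$, including when $p$ is very small.

**Corollary 8.** *Fix $\varepsilon$ and $\alpha>2\tau$, and let all constants depend only on them. Let $\beta<1/32$. Let $\gamma\le n$ be an integer, put $p=\gamma/n$, and assume $\gamma\ge c_0\ln(K/(\beta p))$ for a sufficiently large constant $c_0$. Let $\delta^*=\sup\{\delta:F_n\le\beta\}$.*

*(a) If $\alpha>2\tanh(\varepsilon/2)$, then $\delta^*=\Theta\big(\beta(p+1/K)\big)$.*

*(b) If $\alpha\le2\tanh(\varepsilon/2)$, then $\delta^*=\Omega\big(\beta(p^2+1/K)\big)$ and $\delta^*=O\big(\beta(p^2+(\ln n)/K)\big)$.*

*Proof.* Corollary 4 gives $\delta^*=\Omega(\beta/K)$. For a small fixed $\eta$, the denominator $H'$ in Theorem 6 is $\Omega(p^2)$, and in case (a) it is $\Omega(p)$. For large $c_0$, the exponential term in the numerator is at most $\beta H'/2$. Thus $\delta^*\ge\beta H'/2$, which proves both lower bounds.

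For the upper bound in (a), apply Theorem 5(b) with $\min\{K,\lfloor1/p\rfloor\}$ subgroups.

For (b), draw $K$ independent uniform sets of size $\gamma$. Each pair of points has $\mathbb Ee^{N_2}\le e^{2Kp^2}$. By Markov's inequality and a union bound, some list has $N_2\le2Kp^2+2\ln n$ for all pairs. Since $\phi(a)\le0$ and $\psi(a)\le1$, the curator $\mathcal A_{q,a}$ is $(\varepsilon,\delta)$-DP for
$$q=\min\Big\{1,\ \frac{\delta}{2p^2+2(\ln n)/K}\Big\}.$$
If $F_n\le\beta$, Lemma 3(ii) gives $q\le32\beta<1$. Hence $\delta\le64\beta\big(p^2+(\ln n)/K\big)$. ∎

The bounds in (b) match when $K\ge p^{-2}\ln n$. When $K\le1/p$, Theorem 5(b) removes the logarithm. We leave open the factor of at most $\ln n$ between these two ranges, as well as the leading constant of $\gamma^*$ for $\alpha>1.8$.
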